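# A Cube-Root Threshold for the Line Search Accuracy of the Dai–Yuan Method on Ill-Conditioned Quadratic Problems and Application to Hilbert Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** With exact line searches, conjugate gradient methods minimize a strictly convex quadratic in $n$ variables within $n$ steps, whatever its condition number $\kappa$. We determine how accurate the line searches of the Dai–Yuan method must be to avoid a cost that is a power of $\kappa$. Arithmetic is exact, the strong Wolfe tolerance is $e^{-b}\le 1/2$, and the cost is the worst-case number of iterations needed to halve the objective. For large $n$ and $n\le\ln\kappa\le n^2$, the critical value of $b$ has order $(n\ln\kappa)^{1/3}$. Above a constant multiple of this value, every problem takes at most $3n\exp(5\sqrt{n\ln\kappa/b})=\kappa^{o(1)}$ iterations. Below another constant multiple, line search errors can force $\kappa^c$ iterations. For the Hilbert matrix, the cost jumps from $\exp(\Theta(n^{2/3}))$ to $\exp(\Omega(n))$ as $b$ decreases through the order $n^{2/3}$. Two hybrids of the Dai–Yuan and Hestenes–Stiefel methods remain exponentially slow on this matrix for all $b\le n/3$.

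**Keywords:** Dai–Yuan method; hybrid conjugate gradient method; inexact line search; jamming; ill-conditioned matrix; Hilbert matrix

**MSC:** 65K05; 65F10; 90C20

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx, \tag{1}$$

where $A$ is symmetric positive definite and has a very large condition number $\kappa$. Write $f_k=f(x_k)$, $g_k=Ax_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

The Dai–Yuan (DY) [1], Hestenes–Stiefel (HS) [2] and hybrid (HSDY) [3] parameters are

$$\beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta^{HSDY}_{k+1}=\max\{0,\min\{\beta^{DY}_{k+1},\beta^{HS}_{k+1}\}\}.$$

The hybrid is intended to prevent jamming, that is, long runs of ineffective steps. Wang, Wang, Tian and Pang [4] proposed a further hybrid, NMHSDY. It multiplies $\beta^{HS}_{k+1}$ by $1-\cos^2\angle(g_{k+1},d_k)$ inside the minimum, and it replaces $d_k$ in the direction update by its projection onto $g_{k+1}^{\perp}$. They assessed its stability on the Hilbert matrices $H_n=(1/(i+j-1))_{i,j=1}^n$ with a Wolfe line search.

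With exact line searches, all these methods coincide on (1). Such an experiment therefore raises a basic question: how much line search error can a CG method tolerate on a severely ill-conditioned problem? We allow every step length for which

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad \sigma=e^{-b}\le\tfrac12. \tag{3}$$

On a quadratic, these are exactly the strong Wolfe steps with tolerance $\sigma$ and any Armijo parameter at most $1/4$. The number $b$ is proportional to the number of correct digits in the step length. All other operations are exact. Let $N_{DY}(A,\sigma)$ be the supremum, over starting points and steps satisfying (3), of the first $k$ with $f_k\le f_0/2$. Define $N_{HSDY}$ and $N_{NMHSDY}$ in the same way. These numbers are nondecreasing in $\sigma$.

Crowder and Wolfe [5] showed that a wrong first direction can destroy finite termination. Powell [6] exhibited jamming of the Fletcher–Reeves method in two variables. Worst-case rates for strongly convex functions and exact line searches are given in [7].

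The closest quantitative theory concerns rounding errors. Greenbaum [8] showed that a perturbed CG recurrence behaves like an exact one for a larger matrix with eigenvalues in small intervals around those of $A$. Chen [10] recently obtained such a model by iterating Paige's augmentation [9]. Musco, Musco and Sidford [11] proved that polynomials which are small on these intervals may need large degree, and asked whether the method itself must be slow. Precision bounds for CG appear in [12]. The intervals in [8,10] have widths proportional to $\|A\|$. They control the smallest eigenvalues only when the number of correct digits is at least of order $\ln\kappa$.

We show that the behavior of the DY method changes at a much lower accuracy. Below, $c$ and $C$ are positive absolute constants.

- If $\kappa\ge e$ and $b\ge C(n\ln\kappa)^{1/3}$, then $N_{DY}(A,\sigma)\le3n\exp(5\sqrt{n\ln\kappa/b})$ for every $A$ (Theorem 3).
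- If $n$ is large, $n\le\ln\kappa\le n^2$ and $b\le c(n\ln\kappa)^{1/3}$, then $N_{DY}(A,\sigma)\ge\kappa^c$ for some $A$ with condition number at most $\kappa$ (Theorem 7).
- For large Hilbert matrices the threshold has order $n^{2/3}$ (Theorem 5). Both hybrids need exponentially many iterations as long as $b\le n/3$ (Theorem 6).

The upper bound rests on a version of Greenbaum's estimate in which each interval is small relative to its own eigenvalue. The lower bound concerns runs much longer than $1/\sigma$, where such perturbation estimates no longer apply. One initial error delays convergence, and later errors use this delay to drive the method into jamming.

Section 2 derives a conservation property of the DY method. Section 3 proves the upper and lower bounds. Section 4 treats Hilbert matrices, the hybrids and the general worst case. Section 5 concludes.

## 2. Motivation, Algorithm, and Conservation Property

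Put $p_k=d_k/|g_k^Td_k|$ and $\xi_k=g_{k+1}^Tp_k$. If $g_k^Tp_k=-1$, the DY formula gives

$$d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{1+\xi_k}\,p_k,\qquad g_{k+1}^Td_{k+1}=-\frac{\|g_{k+1}\|^2}{1+\xi_k}.$$

Hence the runs of the DY method under (3) are exactly the runs of the following algorithm.

---

**Algorithm 1** The DY method with line search errors $\xi_k$.

**Step 0.** Choose $x_0\ne0$. Set $\nu_0=1/\|g_0\|^2$, $p_0=-\nu_0g_0$ and $k=0$.

**Step 1.** Choose $\xi_k\in[-\sigma,\sigma]$. Set $\tau_k=(1+\xi_k)/(p_k^TAp_k)$ and $x_{k+1}=x_k+\tau_kp_k$, so that $g_{k+1}=g_k+\tau_kAp_k$.

**Step 2.** Stop if $g_{k+1}=0$. Otherwise set $\nu_{k+1}=(1+\xi_k)/\|g_{k+1}\|^2$ and $p_{k+1}=p_k-\nu_{k+1}g_{k+1}$.

**Step 3.** Increase $k$ by one and return to Step 1.

---

Each step satisfies $f_k-f_{k+1}=\tau_k(1-\xi_k)/2$. We may assume that $A$ is diagonal and $\|g_0\|=1$. Let $B=A^{1/2}$ and

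$$q_{2k}=(-1)^k\sqrt{\nu_k}\,g_k,\qquad q_{2k+1}=(-1)^{k+1}\sqrt{\tau_k}\,Bp_k,$$

$$\gamma_{2k}=(\nu_k\tau_k)^{-1/2},\qquad\gamma_{2k+1}=(\tau_k\nu_{k+1})^{-1/2},\qquad\gamma_{-1}=0.$$

With $\eta_i=\|q_i\|^2$, Steps 1 and 2 become

$$Bq_i=\gamma_{i-1}q_{i-1}+\gamma_iq_{i+1},\qquad \eta_0=1,\qquad\eta_{2k+1}=\eta_{2k+2}=1+\xi_k. \tag{4}$$

Thus the errors affect only the normalization of a symmetric recurrence.

Define polynomials by $\varphi_0=1$ and $z\varphi_i=\gamma_{i-1}\varphi_{i-1}+\gamma_i\varphi_{i+1}$, so that $q_i=\varphi_i(B)q_0$. From now on, $x=z^2$ denotes a scalar spectral variable. Let $P_k$ be the polynomial generated by Algorithm 1 for which $p_k=P_k(A)g_0$. Then

$$\varphi_{2k}(0)^2=\nu_k,\qquad\varphi_{2k+1}(z)^2=\tau_kxP_k(x)^2,\qquad P_k(0)=-\sum_{i\le k}\nu_i\le-1. \tag{5}$$

The following are functions of $x$:

$$u_i=q_i^T(x-A)^{-1}q_i,\quad v_i=\gamma_iq_i^TB(x-A)^{-1}q_{i+1},\quad\chi_i=\varphi_i^2,\quad\psi_i=\gamma_i\varphi_i\varphi_{i+1}/z,$$

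$$\Delta_i=(1+2v_i)^2-4x\gamma_i^2u_iu_{i+1},\qquad\Pi_i=\gamma_i^2(u_{i+1}\chi_i+u_i\chi_{i+1})-(1+2v_i)\psi_i.$$

We also need the scalars

$$Z_k=\|g_k\|^2p_k^TAp_k+g_k^TAp_k,\qquad D_k=\|Bq_{2k+2}\|^2-\|Bq_{2k+1}\|^2.$$

Exact steps conserve $\Delta_{2k}$, $\Pi_{2k}$ and $Z_k$. Integrals of this kind are familiar from the discrete Neumann system [13]. The next theorem records how errors change them. A superscript $j$ denotes the component for the eigenvalue $\lambda_j$.

**Theorem 1.** *Suppose that $g_0,\dots,g_k\neq0$, and put*

$$F_{j,k}=4\sum_{l<k}\xi_l\big[(q^j_{2l+2})^2-(q^j_{2l+1})^2\big].$$

*Then $\sum_jF_{j,k}=0$, $\sum_j|F_{j,k}|\le12k\sigma$, and*

$$\Delta_{2k}=1-\sum_j\frac{\lambda_jF_{j,k}}{x-\lambda_j},\qquad\Pi_{2k}=\sum_{l<k}\xi_l(\chi_{2l+2}-\chi_{2l+1}),\qquad Z_k=\sum_{l<k}\xi_lD_l. \tag{6}$$

*If $x>0$ is not an eigenvalue, then*

$$-\Delta_{2k}\,\chi_i\le4xu_i\Pi_{2k}\qquad(i=2k,\ 2k+1). \tag{7}$$

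**Proof.** The two statements about $F_{j,k}$ follow from (4). With $v_{-1}=\psi_{-1}=0$, the recurrences give

$$xu_i-\eta_i=v_i+v_{i-1},\qquad\gamma_i^2u_{i+1}-\gamma_{i-1}^2u_{i-1}=v_i-v_{i-1},$$

$$\chi_i=\psi_i+\psi_{i-1},\qquad\gamma_i^2\chi_{i+1}-\gamma_{i-1}^2\chi_{i-1}=x(\psi_i-\psi_{i-1}).$$

Substitution, with $\Delta_{-1}=1$ and $\Pi_{-1}=0$, yields

$$\Delta_i-\Delta_{i-1}=4(1-\eta_i)(v_i-v_{i-1}),\qquad\Pi_i-\Pi_{i-1}=(\eta_i-1)(\psi_i-\psi_{i-1}).$$

Sum these identities, using $v_{2l+2}-v_{2l}=x(u_{2l+2}-u_{2l+1})$ and $\psi_{2l+2}-\psi_{2l}=\chi_{2l+2}-\chi_{2l+1}$. Since $\sum_jF_{j,k}=0$, this proves the first two formulas in (6). The third follows from the expansion $\Delta_{2k}=1-4Z_k/x+O(x^{-2})$ at infinity. Finally,

$$\Delta_i\chi_i+4xu_i\Pi_i=\big(2\gamma_izu_i\varphi_{i+1}-(1+2v_i)\varphi_i\big)^2.$$

The same identity holds with $(u_i,\varphi_i)$ and $(u_{i+1},\varphi_{i+1})$ interchanged. This proves (7). □

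## 3. Convergence for General Quadratic Functions

### 3.1. An Upper Bound

The dilation in the next proof is that of Paige [9] and Chen [10]. We correct it by two diagonal matrices so that the perturbation becomes multiplicative. This step is suggested by the relative perturbation theory of bidiagonal matrices [14].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $Ck^{5/2}\sigma\le\delta\le1$. Let $E_\delta$ be the union of the complex discs $|x-\lambda_j|\le\delta\lambda_j$. For every real polynomial $P$ of degree at most $k$ with $P(0)=1$, Algorithm 1 satisfies*

$$\min_{i\le k}\|g_i\|\le Cn\sqrt k\,\|g_0\|\max_{E_\delta}|P|. \tag{8}$$

**Proof.** We may assume that $g_0,\dots,g_k\ne0$. Put $r=2k$. Embed $q_i$ in $\mathbb R^{2n}$ as $(q_i,0)$ for even $i$ and as $(0,q_i)$ for odd $i$. Let

$$Q=[q_0,\dots,q_r],\qquad\mathcal B=\begin{pmatrix}0&B\\B&0\end{pmatrix}.$$

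Let $T$ be symmetric tridiagonal with zero diagonal and off-diagonal entries $\gamma_0,\dots,\gamma_{r-1}$. By (4), $\mathcal BQ=QT$ on $\mathcal V=\operatorname{span}\{e_0,\dots,e_{r-1}\}$.

Write $Q^TQ=I+\Xi+U+U^T$, where $U$ is strictly upper triangular and $\Xi=\operatorname{diag}(\eta_i-1)$. The commutator of $T$ and $Q^TQ$ vanishes at positions $(i,j)$ with $i,j<r$, and $U_{i,i+1}=0$. Consequently, in columns $0,\dots,r-1$, the only nonzero entries of $TU-UT$ are

$$(TU-UT)_{i,i+1}=\gamma_i(\eta_i-\eta_{i+1}).$$

Define $C_1=\operatorname{diag}(c_i)$ and $C_2=\operatorname{diag}(c_i')$ by

$$c_0=c_0'=0,\qquad c'_{i+1}=c_i,\qquad c_{i+1}=c_i'+\eta_{i+1}-\eta_i.$$

Then $\|C_a\|\le2r\sigma$ for $a=1,2$, and $TC_1-C_2T$ cancels the entries above. Put $C_0=0$. For $a=0,1,2$, let

$$W_a=I+U+C_a,\qquad S_a=I-W_a^{-1},$$

and let $X_a$ be the vertical stack of the blocks $QW_a^{-1}S_a^t$, $0\le t\le r$. We have $TW_1=W_2T$ on $\mathcal V$, and upper triangular matrices preserve $\mathcal V$. Hence

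$$\widehat{\mathcal B}X_1=X_2T\quad\text{on }\mathcal V,\qquad\widehat{\mathcal B}=I_{r+1}\otimes\mathcal B. \tag{9}$$

Since $W_a+W_a^T=I+Q^TQ-\Xi+2C_a\succeq I/2$, we have $\|W_a^{-1}\|\le4$. Moreover,

$$I-S_0^TS_0=W_0^{-T}(Q^TQ-\Xi)W_0^{-1}.$$

Thus $\|S_0\|^2$ and $\|QW_0^{-1}\|^2$ are at most $1+16\sigma$. Because $S_0^{r+1}=0$, telescoping gives $X_0^TX_0=I+O(r\sigma)$.

The identity $W_a^{-1}-W_0^{-1}=-W_0^{-1}C_aW_a^{-1}$ shows that $S_a-S_0$ and $QW_a^{-1}-QW_0^{-1}$ have norm $O(r\sigma)$. Therefore $\|S_a^t-S_0^t\|=O(r^2\sigma)$ for $t\le r$, and $\|X_a-X_0\|=O(r^{5/2}\sigma)$.

Let $M=I+(X_1-X_2)X_2^+$, where $X_2^+$ is the pseudoinverse. For large enough $C$, we have $\|M-I\|\le\delta/8$, and all singular values of $X_1$ lie in $[1/2,2]$. By (9), $M\widehat{\mathcal B}X_1=X_1T$ on $\mathcal V$. Hence

$$X_1P(T^2)e_0=P\big((M\widehat{\mathcal B})^2\big)X_1e_0.$$

Consider the discs $|z-s|<\delta|s|/4$ around the eigenvalues $s=\pm\sqrt{\lambda_j}$ of $\widehat{\mathcal B}$. Squaring maps their closures into $E_\delta$. Outside these discs,

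$$\|(M-I)\widehat{\mathcal B}(z-\widehat{\mathcal B})^{-1}\|\le\tfrac12,\qquad\text{and so}\qquad\|(z-M\widehat{\mathcal B})^{-1}\|\le\frac{10}{\delta|z|}.$$

Cauchy's formula on the boundary of their union gives $\|P(T^2)e_0\|\le28n\max_{E_\delta}|P|$.

Finally, write $P(z^2)=\sum_{i\le k}a_i\varphi_{2i}(z)$. Then $P(T^2)e_0=\sum a_ie_{2i}$. Evaluating at zero and using (5), we obtain $1\le\|P(T^2)e_0\|^2\sum_{i\le k}\nu_i$. Since $\nu_i\le3/(2\|g_i\|^2)$, (8) follows. □

We now choose a polynomial with repeated zeros at the eigenvalues. Similar multiscale constructions appear in [15].

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $A$ has order $n$ and condition number at most $\kappa$, where $\kappa\ge e$, and $b\ge C(n\ln\kappa)^{1/3}$, then*

$$N_{DY}(A,\sigma)\le3n\exp\big(5\sqrt{n\ln\kappa/b}\big).$$

**Proof.** Order the distinct eigenvalues increasingly. Put $a=b/2$, $\delta=e^{-a}$ and $h=b+\ln(\kappa n)$. Define

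$$L_i=\sum_{j<i}m_j\ln\frac{\lambda_i}{\lambda_j},\qquad m_i=\Big\lceil\frac{h+2L_i}{a}\Big\rceil,\qquad P(x)=\prod_j\Big(1-\frac x{\lambda_j}\Big)^{m_j}.$$

On the $i$th disc, $|1-x/\lambda_j|$ is at most $(\lambda_i/\lambda_j)^2$ for $j<i$, at most $\delta$ for $j=i$, and at most $1$ for $j>i$. Hence $|P|\le e^{-h}$ on $E_\delta$.

For $\omega>0$, the numbers $V_i=m_1+\dots+m_i+\omega L_i$ satisfy $V_1\le1+h/a$ and

$$V_i\le\Big(1+\frac2{a\omega}\Big)\Big(1+\omega\ln\frac{\lambda_i}{\lambda_{i-1}}\Big)V_{i-1}+1+\frac ha.$$

Take $\omega=\sqrt{2n/(a\ln\kappa)}$ and write $y=\sqrt{n\ln\kappa/b}$. The degree $k$ of $P$ satisfies

$$k\le n(1+h/a)e^{4y}\le n(3+2y^2)e^{4y}\le3ne^{5y}.$$

The hypothesis on $b$ makes $k\le e^{b/10}$, so Theorem 2 applies. Since $f_k$ decreases, (8) gives $f_k/f_0\le C'\kappa n^2ke^{-2h}\le\sigma\le1/2$. □

### 3.2. The Delay Caused by the First Error

The lower bounds use the following spectral pattern.

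**Assumption 1.** *Among the eigenvalues of $A$ are $\lambda_0<\lambda_1<\dots<\lambda_{m+2}$ such that, with $\ell\ge1$ and $R\ge e$,*

$$\frac{\lambda_1}{\lambda_0}\ge R,\qquad\frac{\lambda_{j+1}}{\lambda_j}\ge e^\ell\quad(1\le j<m),\qquad\frac{\lambda_{m+1}}{\lambda_m}\ge R,\qquad2\le\frac{\lambda_{m+2}}{\lambda_{m+1}}\le\Lambda_0.$$

In the rest of this section, constants may depend on $\Lambda_0$. The constants $c$ and $C$ may change from line to line.

We first need a degree bound. It is in the spirit of [11], but is proved for the spacing needed here.

**Lemma 1.** *Let Assumption 1 hold, and let $\ell\le a$ and $e^{-2a}\le\delta\le1/2$. Put*

$$I_j=[(1-\delta/8)\lambda_j,\ (1-\delta/16)\lambda_j],\qquad1\le j\le m.$$

*Suppose that $P$ has only positive zeros, $P(0)=1$, and $|P|\le1/e$ on every $I_j$. Then*

$$\deg P\ge J:=c\,a^{-1}\exp\big(cm\sqrt{\ell/a}\big).$$

**Proof.** Put $s=c_1\sqrt{\ell/a}$, where $c_1\le1/6$ is a small constant. For $t>0$, define

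$$h(t)=\sum_{j=1}^m\frac{e^{-sj}}{|I_j|}\int_{I_j}\ln|1-x/t|\,dx.$$

Let $\lambda_i$, $1\le i\le m$, be nearest to $t$ on the logarithmic scale. The mean of $\ln|1-x/t|$ over $I_i$ is at least $-2a-C$. To see this, note that the integrand is at least $-\ln2$ if $t\ge2\lambda_i$. Otherwise, use that the mean of $\ln|x-t|$ over $I_i$ is at least $\ln(|I_i|/(2e))$.

If $r=|j-i|\ge1$ and $x\in I_j$, then $|\ln(x/t)|\ge r\ell/3$, and $x-t$ has the sign of $j-i$. Hence

$$\ln|1-x/t|\ge\mathbf 1_{\{j>i\}}\,r\ell/3+\ln(1-e^{-r/3}).$$

Since $s\le1/6$, summation gives

$$e^{si}h(t)\ge-2a-C+\frac\ell3\sum_{r=1}^{m-i}re^{-sr}.$$

If $m-i\ge1/s$, the sum is at least $1/(2e^2s^2)$, so $h(t)\ge0$ for small $c_1$. Otherwise $h(t)\ge-Cae^{-sm}$. Summing $h$ over the zeros of $P$ yields

$$-Cae^{-sm}\deg P\le-\sum_je^{-sj}\le-\tfrac12,$$

which proves the lemma. □

Scale $A$ so that $\lambda_{m+1}=1$, and write $\Lambda=\lambda_{m+2}$. We start in the span of the $m+3$ selected eigenvectors and restrict $A$ to this span. Components $0,\dots,m$ are called *slow*, and the other two are called *fast*. For a vector $g$, let $\check g$ be its slow part and $\bar g\in\mathbb R^2$ its fast part. Choose

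$$(g_0^j)^2=w\quad(0\le j\le m),\qquad g_0^{m+1}=g_0^{m+2}>0,\qquad\|g_0\|=1,\qquad\xi_0=-\sigma. \tag{10}$$

As $\sigma$, $(m+1)w$ and $1/R$ tend to zero, direct calculation gives

$$\|g_1\|\to\frac{\Lambda-1}{\Lambda+1},\qquad D_0\to-\frac{(\Lambda-1)^2}{2(\Lambda+1)}\le-\frac16.$$

When these three parameters are small, $\nu_1$, $\gamma_0$ and $\gamma_1$ therefore lie between positive constants. Since $\chi_1=x/\gamma_0^2$ and $\chi_2=(x-\gamma_0^2)^2/(\gamma_0\gamma_1)^2$, (6) gives

$$Z_1\ge\sigma/7,\qquad\Pi_2(x)=-\sigma\nu_1(1+O(1/R))\quad(0\le x\le1/R). \tag{11}$$

The next lemma says that this first error causes a long delay. Later errors cannot remove the delay if they occur only when the slow parts are small.

**Lemma 2.** *There is $c_0>0$ with the following property. Let Assumption 1 hold, and let the integer $K\ge1$ and the other parameters satisfy*

$$\sigma\le c_0,\qquad(m+1)w\le c_0,\qquad K\le c_0w^2R,\qquad\ell\le b.$$

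*Consider a run that starts with (10) and in which, for each $k\ge1$,*

$$\xi_k=0\quad\text{or}\quad\|\check q_{2k+1}\|^2+\|\check q_{2k+2}\|^2\le c_0w\sigma/K. \tag{12}$$

*If the run halves $f$ within $K$ steps, then for some $k<K$ before the halving, $P_k$ has at least $J$ zeros in $(0,4K/R)$. Here $J$ is as in Lemma 1, with $a=\ln(1/(w\sigma))$.*

**Proof.** Let $N\le K$ be the first index with $f_N\le f_0/2$, and put $\delta=4\nu_1w\sigma$. By (11), $F_{j,1}=-\delta(1+O(1/R))$ for slow $j$. By (12), later steps change each such value by at most $\delta/4$ in total. Thus, for $1\le k<N$,

$$-2\delta\le F_{j,k}\le-\delta/2\qquad(0\le j\le m). \tag{13}$$

Fix $x\in I_j$. In the formula for $\Delta_{2k}$ in (6), the $j$th term of the sum is at least $4$. The other slow terms total $O(m\delta)$. Because $\sum_jF_{j,k}=0$, the two fast terms total $O(m\delta+K/R)$. Hence $\Delta_{2k}(x)\le-2$ if $c_0$ is small. Also, $x|u_i(x)|\le C(\|\check q_i\|^2/\delta+1/R)$. Inequality (7) now gives

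$$\chi_i(x)\le C\big(\|\check q_i\|^2/\delta+1/R\big)|\Pi_{2k}(x)|\qquad(i=2k,\ 2k+1). \tag{14}$$

Combining (6), (12) and (14), we obtain, for $1\le k<N-1$,

$$|\Pi_{2k+2}(x)-\Pi_{2k}(x)|\le\frac{|\Pi_{2k+2}(x)|+|\Pi_{2k}(x)|}{8K}.$$

Therefore $|\Pi_{2k}(x)|\le2|\Pi_2(x)|\le C\sigma$. Using (14) again gives $\chi_{2k+1}(x)\le C/w$ for $1\le k<N$.

Since $f_0\ge w/(2\lambda_0)$, some $k<N$ has $\tau_k\ge w/(3K\lambda_0)$. This index is not zero, because $\tau_0\le C$ and $\lambda_0\le R^{-2}$. By (5), on all the intervals $I_j$,

$$\Big|\frac{P_k(x)}{P_k(0)}\Big|^2\le\frac{C}{w\tau_kx}\le\frac{CK}{w^2R}\le\frac1{16}.$$

The zeros of $P_k$ are positive: they are the squares of the nonzero eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\gamma_0,\dots,\gamma_{2k-1}$. The factors $1-x/t$ belonging to zeros $t\ge4K/R$ have product at least $3/4$ on every $I_j$. The product of the remaining factors therefore has modulus at most $1/3$ there. Lemma 1 completes the proof. □

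### 3.3. Jamming Caused by Accumulated Errors

Each small zero in Lemma 2 forces a large fall in the gradient norm. During part of such a fall, the method is essentially two-dimensional, and suitable errors multiply $1+Z_k$ by a fixed factor. Since $Z_k$ grows by at most a constant per step, many falls require a very long run. Large values of $Z_k$ correspond to the planar jamming described by Powell [6].

**Theorem 4.** *For each $\Lambda_0$, there are $\theta>0$ and $C_1$ with the following property. Suppose that Assumption 1 holds and*

$$b\ge\max\{C_1,\ell,\ln m\},\qquad C_1b\le\ln R\le e^b,\qquad m\sqrt{\ell/b}\ge C_1b. \tag{15}$$

*Then $N_{DY}(A,\sigma)\ge R^\theta$.*

**Proof.** We choose $\theta$ small and then $C_1$ large. Put

$$K=\lfloor R^\theta\rfloor,\qquad\hat\sigma=\sigma^4,\qquad w=\hat\sigma/(m+1).$$

Then $K\ge\sigma^{-10}$, the parameter conditions of Lemma 2 hold, and $b\le a\le7b$. The last condition in (15) gives

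$$J\ge e^{6b}. \tag{16}$$

Write $X\lesssim Y$ if $X\le K^CY$, with $C$ independent of $\theta$ and $C_1$. Call a quantity *negligible* if its size is $\lesssim R^{-1/16}$. We choose $\theta$ so that each of the finitely many negligible bounds below is at most $K^{-3}$.

**Step 1: the choice of errors.** Start with (10). For $k\ge1$, choose $\xi_k\in\{0,\hat\sigma,-\hat\sigma\}$ to maximize the resulting value of $\xi_kD_k$, subject to (12). Zero is always permitted. By (6) and (11),

$$0\le Z_{k+1}-Z_k\le C\hat\sigma,\qquad\sigma/7\le Z_k\le CK\qquad(1\le k\le K). \tag{17}$$

The definition of $Z_k$ gives $|Z_k-\eta_{2k}\eta_{2k+1}\gamma_{2k}^2|\le C\gamma_{2k}$. Therefore

$$c\sigma\le\gamma_{2k}\le C\sqrt{1+Z_k},\qquad\gamma_{2k}^2\ge cZ_k\quad\text{if }Z_k\ge1. \tag{18}$$

Note that $\tau_k$ is comparable to $\|g_k\|^2/\gamma_{2k}^2$. For each of the three candidate errors,

$$g_k^Tg_{k+1}=\tau_k\Big(Z_k-\frac{\xi_k}{1+\xi_k}\|g_k\|^2p_k^TAp_k\Big)\ge\frac{\tau_kZ_k}2,\qquad\|g_{k+1}-g_k\|\le C\sqrt{\tau_k}.$$

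It follows that

$$c\sigma\le\|g_{k+1}\|/\|g_k\|\le C/\sigma. \tag{19}$$

In particular, the construction never produces a zero gradient. Bounds (18) and (19) also hold for $k=0$.

Suppose, for a contradiction, that the run halves $f$ within $K$ steps. Let $k_*$ be the index given by Lemma 2.

**Step 2: the gradient norm has at least $J$ large falls.** Set $k_0=0$. Given $k_t$, let $k_{t+1}$ be the first $i\le k_*$ such that $\|g_i\|<R^{-1/4}\|g_j\|$ for some $j\in[k_t,i)$. Let $k_r$ be the last index obtained.

The zeros of $P_{k_*}$ are the eigenvalues of $L^TL$, where

$$(L\zeta)_i=\gamma_{2i}\zeta_i+\gamma_{2i-1}\zeta_{i-1}\quad(0\le i\le k_*),\qquad\zeta_{-1}=\zeta_{k_*}=0.$$

Put $Y_j=(-1)^j\zeta_j/\sqrt{\tau_j}$ and $Y_{-1}=0$. Then

$$\|\zeta\|^2=\sum_j\tau_jY_j^2,\qquad\|L\zeta\|^2=\sum_i(Y_i-Y_{i-1})^2/\nu_i.$$

Impose the $r$ constraints $Y_{k_t-1}=0$, $1\le t\le r$. Now $Y$ vanishes at the right end of each block $[k_t,k_{t+1}-1]$ and of the final block $[k_r,k_*]$. For $j<i$ in one block,

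$$\tau_j\nu_i=\frac{\nu_i}{\nu_j\gamma_{2j}^2}\le CR^{1/2}\sigma^{-2}.$$

Sum differences from $j$ to the end of its block and apply the Cauchy–Schwarz inequality. This gives

$$\|\zeta\|^2\le CK^2R^{1/2}\sigma^{-2}\|L\zeta\|^2.$$

For small $\theta$, the minimax principle shows that at most $r$ eigenvalues of $L^TL$ lie below $4K/R$. Hence $r\ge J$.

**Step 3: every fall contains a window with negligible slow parts.** Fix $t<r$. Let $j_2=k_{t+1}$, let $j_1$ maximize $\|g_j\|$ on $[k_t,k_{t+1}]$, and put $G=\|g_{j_1}\|$. Then $\|g_{j_2}\|<R^{-1/4}G$, and

$$c\sigma R^{-1/4}G\le\|g_i\|\le G\qquad(j_1\le i\le j_2).$$

The slow eigenvalues are at most $1/R$. Summing the gradient recurrence backward from $j_2$, and the direction recurrence forward from $j_1$, we find

$$\|\check g_i\|\le\|g_{j_2}\|+CR^{-1/2}\sum_{l=i}^{j_2-1}\sqrt{\tau_l}\lesssim R^{-1/4}G,$$

$$\|B\check p_i\|\le\|Bp_{j_1}\|+CR^{-1/2}\sum_{l=j_1+1}^{i}\|g_l\|^{-1}\lesssim1/G.$$

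Thus $\|\check q_{2i}\|\lesssim R^{-1/4}G/\|g_i\|$ and $\|\check q_{2i+1}\|\lesssim\|g_i\|/G$.

Let $i_1$ be the last index in $[j_1,j_2]$ with $\|g_{i_1}\|\ge R^{-1/16}G$. Let $i_2$ be the first later index with $\|g_{i_2}\|\le R^{-3/16}G$. By (19), $i_1>j_1$, and both $\check q_{2i}$ and $\check q_{2i+1}$ are negligible throughout the *window* $[i_1,i_2]$. Also,

$$\|g_{i_2}\|\le R^{-1/8}\|g_{i_1}\|. \tag{20}$$

Consider a step $i_1\le k<i_2$. By (18) and (19), changing $\xi_k$ among its three candidates changes $g_{k+1}$ by at most $C\sigma^2\|g_{k+1}\|$. The slow part changes by at most $R^{-1/2}$ times this bound. The vector $q_{2k+1}$ is only multiplied by $1+O(\hat\sigma)$. Hence all three candidates satisfy (12), and their values of $D_k$ differ by $O(\sigma^2)$. Our choice of $\xi_k$ therefore ensures

$$Z_{k+1}-Z_k\ge\hat\sigma(|D_k|-C\sigma^2). \tag{21}$$

**Step 4: every window is long.** Put $t_k=\bar g_k^T\bar p_k$. For $k$ in the window, evaluate $\Delta_{2k}$ at $x=-R^{-1/8}$. At this point, $|u_{2k}|,|u_{2k+1}|\lesssim1$, and $v_{2k}-t_k$ is negligible. Thus $\Delta_{2k}-(1+2t_k)^2$ is negligible.

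On the other hand, (6), (13) and $\sum_jF_{j,k}=0$ give $\Delta_{2k}=1+O(\hat\sigma)$. Consequently,

$$t_k=-1+O(\hat\sigma)\qquad\text{or}\qquad t_k=O(\hat\sigma).$$

Both $\tau_k\bar p_k^TA\bar p_k$ and $\nu_{k+1}\|\bar g_{k+1}\|^2$ equal $1+O(\hat\sigma)$. Hence $t_{k+1}=t_k+O(\hat\sigma)$, and the same alternative holds throughout the window.

The fast part of the objective, $\bar f_k=\frac12\bar g_k^TA^{-1}\bar g_k$, is comparable to $\|g_k\|^2$ there. It satisfies

$$\bar f_{k+1}-\bar f_k=\tau_k\big(t_k+\tfrac12+O(\hat\sigma)\big).$$

The second alternative would make $\bar f_k$ increase, contrary to (20). Therefore

$$t_k=-1+O(\hat\sigma),\qquad\bar g_{k+1}^T\bar p_k=O(\hat\sigma),\qquad\bar f_{k+1}\ge(1-C/\gamma_{2k}^2)\bar f_k. \tag{22}$$

Write $Z=Z_{i_1}$. By (19) and (20), $i_2-i_1\ge c(\ln R)/b$. If $Z$ exceeds a sufficiently large constant, (18), (20) and (22) also give $i_2-i_1\ge cZ\ln R$. For any prescribed constant $C_*$, we can therefore choose $C_1$ so large that

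$$i_2-i_1\ge\lceil C_*(1+Z)\rceil. \tag{23}$$

**Step 5: every window multiplies $1+Z$.** We use only the first $\lceil C_*(1+Z)\rceil$ steps of the window. By (17), $1+Z\le1+Z_k\le2(1+Z)$ during these steps. Define

$$\omega_k=\det(\bar p_k,\bar g_k),\qquad\rho_k=\frac{\bar p_k^TA\bar p_k}{\|\bar p_k\|^2},\qquad h_k=\frac{\det(\bar p_k,A\bar p_k)}{\bar p_k^TA\bar p_k}.$$

Then $|h_k|\le C$ and $|\omega_k|\le C\sqrt{1+Z_k}$. The recurrences give

$$\omega_{k+1}=\det(\bar p_k,\bar g_{k+1})=\omega_k+(1+O(\hat\sigma))h_k.$$

Resolve $\bar g_k$ parallel and perpendicular to $\bar p_k$. Up to a negligible term,

$$Z_k=\rho_k(t_k^2+t_k+\omega_k^2+\omega_kh_k).$$

By (17) and (22),

$$\omega_k\omega_{k+1}=Z_k/\rho_k+O\big(\hat\sigma\sqrt{1+Z_k}\big)\ge Z_k/(2\Lambda).$$

Thus $\omega_k$ has constant sign, and $|\omega_{k+1}|\ge cZ_k/\sqrt{1+Z_k}\ge c\sigma$.

It follows that $\bar p_k$ always turns in the same direction. The cotangent of the angle through which it turns is

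$$\frac{\|\bar p_k\|^2-\nu_{k+1}\bar g_{k+1}^T\bar p_k}{\nu_{k+1}|\omega_{k+1}|}=|\omega_{k+1}|(1+O(\sigma^2)).$$

Here we used (22) and $\|\bar p_k\|^2\|\bar g_{k+1}\|^2=\omega_{k+1}^2+(\bar g_{k+1}^T\bar p_k)^2$. Each angle therefore lies between

$$\frac c{\sqrt{1+Z}}\qquad\text{and}\qquad\min\Big\{\frac\pi2,\ \frac C{\sqrt{1+Z}}\Big\}. \tag{24}$$

The directions with $\rho_k\ge(1+\Lambda)/2$ form two opposite closed arcs, each of length $\pi/2$. By (24), every complete passage through one of these arcs contains at least $c\sqrt{1+Z}$ iterates. Every full turn takes at most $C\sqrt{1+Z}$ steps. For a sufficiently large constant $C_*$, at least $c(1+Z)$ of our steps therefore have $\rho_k\ge(1+\Lambda)/2$.

The vectors $\bar g_{k+1}$ and $\bar p_k$ are perpendicular up to an angle $O(\hat\sigma/\sigma)$. Since $A^2=(1+\Lambda)A-\Lambda I$ on the fast plane,

$$D_k=(1+\Lambda-\rho_k)-(1+\Lambda-\Lambda/\rho_k)+O(\sigma^3)=\Lambda/\rho_k-\rho_k+O(\sigma^3).$$

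At the steps just counted, $|D_k|\ge1/7$. By (17) and (21),

$$1+Z_{i_2}\ge(1+c\hat\sigma)(1+Z_{i_1}).$$

The $r\ge J$ windows have no steps in common. Hence $(1+c\hat\sigma)^J\le CK$, which gives

$$J\le C\hat\sigma^{-1}\ln K\le Ce^{5b}.$$

This contradicts (16) for large $C_1$. Therefore the run does not halve $f$ within $K$ steps. □

**Remark 1.** The first error creates a delay of about $\exp(cm\sqrt{\ell/b})$ falls. Errors of size $e^{-O(b)}$ need $e^{O(b)}$ falls to accumulate. Equating the exponents gives $b^3\approx m^2\ell$, which is the origin of the cube root.

## 4. Performance on Ill-Conditioned Matrix Problems

### 4.1. Hilbert Matrices

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H_n$. We use the classical facts [16,17]

$$\ln\mu_1=-\big(4\ln(1+\sqrt2)+o(1)\big)n,\qquad1\le\mu_n\le\pi,\qquad\det H_n=\prod_{k=0}^{n-1}\frac1{(2k+1)\binom{2k}k^2}.$$

In particular, $\mu_1\ge e^{-4n}$ and $\kappa(H_n)\le e^{4n}$ for large $n$.

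**Lemma 3.** *There is an absolute integer $d$ such that, for all large $n$,*

$$\mu_j\le e^{-n/2}\quad(j\le n/25),\qquad\mu_{j+d}\ge4\mu_j\quad(j+d\le n/25).$$

*Consequently, $H_n$ satisfies Assumption 1 with $m\ge cn$, $\ell=1$, $R=4^m$ and an absolute constant $\Lambda_0$.*

**Proof.** If the first inequality failed, we would have

$$\ln\det H_n\ge-4n^2/25-n^2/2=-0.66n^2.$$

For large $n$, this contradicts $\det H_n\le2^{-n(n-1)}$.

Identify a vector with the polynomial $p$ having those coefficients. Its $H_n$-quadratic form is $\int_0^1p^2$. Its squared Euclidean norm is the mean of $|p|^2$ on the unit circle.

Let $p$ be a unit vector in the span of the eigenvectors with eigenvalues at most $e^{-n/2}$. Expansion in Legendre polynomials gives $\max_{[0,1]}|p|\le ne^{-n/4}$. Bernstein's growth inequality states that

$$|p(z)|\le\big|\zeta+\sqrt{\zeta^2-1}\big|^n\max_{[0,1]}|p|,\qquad\zeta=2z-1,$$

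where the root is chosen to make the base at least one. Thus there is an absolute $r_0>0$ such that $|p(z)|\le ne^{-n/8}\le1/2$ whenever $|z-1|\le r_0$. At least $3/4$ of $\|p\|^2$ comes from the rest of the unit circle.

On that circle, $|2z-1|^2=1+2|z-1|^2$. Fix $d$ with $\frac34(1+2r_0^2)^d\ge4$. Multiplication by $(2z-1)^d$ then increases $\|p\|^2$ by a factor of at least $4$, and it does not increase $\int_0^1p^2$.

Within the span of the first $j+d$ eigenvectors, the polynomials of degree less than $n-d$ form a subspace of dimension at least $j$. Its image under this multiplication has Rayleigh quotients at most $\mu_{j+d}/4$. The minimax principle gives $\mu_j\le\mu_{j+d}/4$.

Finally, put $m=\lfloor n/(100d)\rfloor$. Select $\lambda_0=\mu_d$ and $\lambda_j=\mu_{(m+j)d}$ for $1\le j\le m$. The $m$ ratios $\mu_{(i+1)d}/\mu_{id}$, $3m\le i<4m$, are at least $4$, and their product is at most $e^{4n}$. One of them is bounded by an absolute constant. It supplies $\lambda_{m+1}$ and $\lambda_{m+2}$. □

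**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, the following hold.*

*(i) If $\ln2\le b\le cn^{2/3}$, then $N_{DY}(H_n,\sigma)\ge e^{cn}$.*

*(ii) If $Cn^{2/3}\le b\le cn^2/\ln^2n$, then*

$$\exp(cn/\sqrt b)\le N_{DY}(H_n,\sigma)\le\exp(Cn/\sqrt b).$$

*The lower bound in (ii) is attained by a run in which only the first line search is inexact.*

**Proof.** By Lemma 3, conditions (15) hold at $b=cn^{2/3}$ if $c$ is small and $n$ is large. Theorem 4 and monotonicity in $\sigma$ prove (i).

In the range of (ii), $n/\sqrt b$ exceeds a large multiple of $\ln n$. The upper bound therefore follows from Theorem 3. For the lower bound, apply Lemma 2 with

$$w=c_0/(m+1),\qquad K=\lfloor c_0w^2R\rfloor,\qquad\xi_k=0\quad(k\ge1).$$

Here $\ln K\ge c'n$ and $a\le2b$. The run needs at least $\min\{K,J\}\ge\exp(cn/\sqrt b)$ steps. □

### 4.2. Comparison with the Hybrid Methods

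A small line search error can force a hybrid method to restart. The following example uses a two-step cycle similar to those of Forsythe [18].

**Theorem 6.** *Suppose that $A$ has eigenvalues $\lambda_1<\lambda_2<\lambda_3$ with $\lambda_3/\lambda_2\ge18/\sigma$. Then*

$$N_{HSDY}(A,\sigma),\ N_{NMHSDY}(A,\sigma)\ \ge\ \frac{\lambda_2}{8\lambda_1}-1.$$

*In particular, for large $n$ and $\ln 2\le b\le n/3$, both methods need at least $e^{cn}$ iterations on $H_n$ in the worst case.*

**Proof.** Put $s=(1-\lambda_1/\lambda_2)(1-\lambda_1/\lambda_3)$ and $\rho=s/(2-s)$. The polynomial

$$P(x)=(1+\rho)(1-x/\lambda_2)(1-x/\lambda_3)-\rho$$

satisfies $P(0)=1$. It takes the values $\rho,-\rho,-\rho$ at the three eigenvalues. Choose $g_0$ with squared components

$$w_1=1,\qquad w_2=1-\lambda_2/\lambda_3,\qquad w_3=\lambda_2/\lambda_3,$$

and with all other components zero. Put $M=w_2\lambda_2+w_3\lambda_3\in[\lambda_2,2\lambda_2]$.

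Take an exact first step, of length $\alpha_0=2/(\lambda_1+M)$. Both methods produce the same direction $d_1$, which is $A$-conjugate to $g_0$. The point $x_2=P(A)x_0$ belongs to $x_1+\operatorname{span}\{g_0,d_1\}$, and $g_2^Tg_0=0$. Hence $x_2$ lies on the line through $x_1$ with direction $d_1$. Moreover,

$$g_2^Tg_1=2\rho\,\frac{M-\lambda_1}{M+\lambda_1},\qquad\|g_1\|^2\ge w_3(\alpha_0\lambda_3-1)^2\ge\frac{\lambda_3}{9\lambda_2}.$$

It follows that

$$0\le\frac{g_2^Td_1}{g_1^Td_1}=\frac{g_2^Tg_1}{\|g_1\|^2}\le\sigma.$$

Thus the step to $x_2$ is positive and satisfies (3).

Since $s\le1-\lambda_1/M$, we have $\rho\le(M-\lambda_1)/(M+\lambda_1)$. Therefore $\|g_2\|^2=2\rho^2\le g_2^Tg_1$, so $\beta_2^{HS}\le0$ and both methods restart. The squared components of $g_2$ are $\rho^2$ times those of $g_0$. The cycle can therefore be repeated, giving $f_{2j}=\rho^{2j}f_0$. The inequality $\rho\ge1-4\lambda_1/\lambda_2$ proves the first claim.

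For $H_n$, use the eigenvalues $\mu_1$, $\mu_{\lfloor n/25\rfloor}$ and $\mu_n$, and apply Lemma 3. □

For example, at $b=n^{3/4}$ the worst-case cost on $H_n$ is $\exp(\Theta(n^{5/8}))$ for the DY method and $\exp(\Omega(n))$ for either hybrid.

### 4.3. The Worst Case for a Given Dimension and Condition Number

**Theorem 7.** *Let $N^*(n,\kappa,\sigma)$ be the supremum of $N_{DY}(A,\sigma)$ over symmetric positive definite matrices of order $n$ with condition number at most $\kappa$. There are absolute constants $c,C>0$ such that, for all large $n$ and $n\le\ln\kappa\le n^2$,*

$$\ln N^*\ge c\ln\kappa\qquad\text{if }\ \ln2\le b\le c(n\ln\kappa)^{1/3},$$

$$\ln N^*\le C(n\ln\kappa)^{1/3}\le C(\ln\kappa)^{2/3}\qquad\text{if }\ b\ge C(n\ln\kappa)^{1/3}.$$

**Proof.** The second statement follows from Theorem 3. For the first, it suffices to take $b=c(n\ln\kappa)^{1/3}$. Put

$$m=\lfloor n/4\rfloor,\qquad R=\kappa^{1/4},\qquad\ell=\min\{(\ln\kappa)/n,\ b\},\qquad\Lambda_0=2.$$

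Choose eigenvalues that satisfy Assumption 1 with equality, and repeat one of them to reach order $n$. The condition number is at most $2\kappa^{3/4}\le\kappa$.

Since $\ln\kappa\le n^2$, we have $\ell\ge c(\ln\kappa)/n$. Hence $m\sqrt{\ell/b}\ge b/(5c)$. All conditions in (15) hold for small $c$ and large $n$. Theorem 4 gives $N^*\ge\kappa^{\theta/4}$. □

## 5. Conclusions

For large $n$ and $n\le\ln\kappa\le n^2$, the DY method avoids a worst-case cost that is a fixed power of $\kappa$ once its step lengths have on the order of $(n\ln\kappa)^{1/3}$ correct digits, and this order is necessary. For Hilbert matrices the critical order is $n^{2/3}$. The hybrids HSDY and NMHSDY need at least order $n$ digits to avoid exponential cost on these matrices. Between these two accuracies, their restart mechanism makes them much slower than the DY method in the worst case.

The thresholds are determined up to constant factors. Below them we prove lower bounds only, without identifying the exact power of $\kappa$. All results concern exact arithmetic and the worst admissible starting point and steps. They do not predict the iteration counts of a particular line search code, such as those reported in [4].
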